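# On Sampling, Uncertainty, and Follow-Up Queries: Or, What $k$-Anonymization Needs from Its Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Qardaji and Su showed that random sampling makes every strongly-safe $k$-anonymization algorithm differentially private. We ask two questions about their theorem. How much uncertainty does it really need? And how noisy must a later query on the same sample be, if it is not to undo the privacy of an earlier release?

For the first question we prove a converse. A preprocessing step that keeps a constant fraction of $n$ distinct tuples, and makes all these algorithms private, must create $\Omega(n/k)$ bits of min-entropy. This is tight up to a logarithm.

For the second, we show that under every such step some private release is destroyed by one Laplace counting query, unless the noise is at least about $\sqrt{n/k}$. For arbitrary queries of sensitivity one, the bound is about $n/k$. Both bounds can be attained. For differential privacy under sampling as originally defined, the threshold for a counting query is $n^{3/4}$, far above the sampling error. Slightly randomizing the sampling rate brings it down to at most $n^{2/3}$.

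## 1. Introduction

A curator draws a random sample from a dataset of $n$ tuples and publishes something computed from it. An adversary may know almost the whole dataset without knowing which tuples were drawn. Li, Qardaji and Su [1] call an algorithm *differentially private under sampling* if this uncertainty is enough to make its output differentially private. They prove that every strongly-safe $k$-anonymization algorithm has this property. Such an algorithm groups tuples by a fixed recoding and suppresses the groups smaller than $k$.

Our first question is whether something like sampling is necessary for this theorem. Any fixed list of counts can be released privately with logarithmically many random bits [13]. One might therefore hope that a much gentler preprocessing step would serve.

Our second question concerns what happens after the release. The authors of [1] warn that even a differentially private query on the same sample may destroy the guarantee. They end by asking whether some other source of uncertainty would tolerate such queries. Since a sufficiently noisy query is always harmless, we ask how much noise is enough. We let the query be chosen after the release has been seen, as it would be in practice.

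Our contributions are the following. Noise levels are stated up to factors polynomial in $\ln(1/\delta)/\epsilon$.

- **A converse to the sampling theorem.** Any perturbation that retains a constant fraction of the real tuples, and makes all strongly-safe $k$-anonymization algorithms private, creates $\Omega(n/k)$ bits of min-entropy. The perturbation may depend on the data in any way.

- **Optimal tolerance to queries.** No such perturbation tolerates counting queries with noise below $\sqrt{n/k}$, or sensitivity-one queries with noise below $n/k$. For these perturbations, and $k$ much smaller than $n$, the question of [1] has a negative answer. Both bounds are met by proving the release private at one sampling rate and running it at a lower one.

- **A three-quarters law.** When the two rates are equal, as in [1], noise $n^{3/4}$ is necessary and sufficient for a counting query. We determine the whole trade-off between noise and the gap in rates. We also show that a randomized rate is polynomially more tolerant than a fixed one.

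Section 2 defines the model and gives the converse. Section 3 treats queries. Section 4 discusses related work, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Differential Privacy under Perturbation

### 2.1 Differential Privacy

A dataset is a set of at most $n$ distinct tuples. Two datasets are neighbors if they have the form $D$ and $D+t$. Throughout,
$$0<\epsilon\le1,\qquad 0<\delta\le 1/n,\qquad L=\ln(1/\delta)\ge 1 .$$
The positive constants $c$ and $C$ may change from line to line. They depend only on the constants $\rho$ and $\beta_0$ introduced below.

We write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in O]\le e^\epsilon\Pr[Y\in O]+\delta$ for every event $O$, and likewise with $X$ and $Y$ exchanged. An algorithm is $(\epsilon,\delta)$-differentially private if its outputs on neighbors are related in this way. We use three standard facts.

1. The relation survives post-processing and mixing with common weights.
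2. Along a chain of boundedly many such relations with bounded $\epsilon$'s, the $\epsilon$'s add, and the $\delta$'s add up to a constant factor.
3. The relation holds if, under each of the two laws, the log-likelihood ratio lies in $[-\epsilon,\epsilon]$ except with probability $\delta$.

Let $\mathrm{Lap}(b)$ denote independent Laplace noise of scale $b$. If $a,u,\hat u$ are jointly distributed and $|u-\hat u|\le\epsilon b$ except with probability $\delta$, these facts give
$$(a,\;u+\mathrm{Lap}(b))\approx_{\epsilon,\delta}(a,\;\hat u+\mathrm{Lap}(b)).\tag{1}$$

### 2.2 Perturbations That Anonymize

**Definition 1 (Privacy under perturbation).** A *perturbation* $P$ is a randomized map from datasets to finite sets of tuples. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private under $P$* if $D\mapsto\mathcal A(P(D))$ is $(\epsilon,\delta)$-differentially private.

Sampling at rate $\beta$ keeps each tuple independently with probability $\beta$. Privacy under this perturbation is the notion $(\beta,\epsilon,\delta)$-DPS of [1].

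A *strongly-safe $k$-anonymization algorithm* is given by a fixed map $g$ from tuples to cells. It publishes the number of input tuples in each cell, replacing numbers below $k$ by zero.

**Definition 2 (Anonymizing perturbation).** $P$ is *$k$-anonymizing* if every strongly-safe $k$-anonymization algorithm is $(\epsilon,\delta)$-private under $P$.

We need a version of the main theorem of [1] that allows rates close to one.

**Proposition 1.** *There is an absolute constant $C_0\ge3$ such that sampling at rate $1-q$ is $k$-anonymizing whenever $kq\ge C_0L/\epsilon^2$.*

*Proof.* Suppose the cell of $t$ contains $m$ tuples of $D+t$. The other cells are independent of this one and unaffected by $t$. If $m<k$, the cell is always suppressed.

Otherwise, the likelihood ratio for sampling $j$ tuples from the cell is $mq/(m-j)$, as computed in [1]. The variable $m-j$ is $\mathrm{Bin}(m,q)$ on $D+t$ and $1+\mathrm{Bin}(m-1,q)$ on $D$. By Chernoff's bound, each is within a factor $e^{\pm\epsilon}$ of $mq$ except with probability $\delta$. ∎

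A perturbation that discards everything is trivially anonymizing. So is one that is differentially private by itself. We are interested in perturbations that, like sampling, pass real tuples on. Fix a dataset $W$ of $n$ tuples and a constant $\rho\in(0,1]$.

**Definition 3 (Honest and faithful perturbations).** $P$ is *honest* if it never invents a tuple of $W$, that is, $P(D)\cap W\subseteq D$ always. It is *faithful* if, in addition, $|P(W)\cap W|\ge\rho n$ with probability at least $1/2$.

Every sampling design and every suppression rule is honest. An honest perturbation may also insert tuples from outside $W$, or substitute them for real ones.

### 2.3 The Uncertainty That $k$-Anonymization Needs

The next theorem says that when an anonymizing perturbation retains many tuples, the retained set is almost always exponentially unlikely.

**Theorem 2.** *Let $n/k\ge C$. There is an integer $h\ge cn/k$, depending only on $n,k,\rho$, with the following property. Let $P$ be honest and $k$-anonymizing, let $D$ be any dataset, and let $p$ be the law of $S=P(D)\cap W$. Then*
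$$\Pr\big[\,|S|\ge\rho n\ \text{ and }\ p(S)\ge2^{-h}\,\big]\le \frac{512\,\delta}{\rho}+2^{1-h}.$$

The proof is in Appendix A.1.

The difficulty is that $P(D)$ and $P(D-t)$ need not resemble each other. We get around this by changing the recoding. Two recodings that differ only at $t$ give the same output on $D-t$, so they give indistinguishable outputs on $D$. Hence, on the single dataset $D$, a unit can be moved from one large cell into many other cells without making the count vector much less likely. An isoperimetric inequality turns this into entropy.

In particular, a faithful anonymizing perturbation needs $\Omega(n/k)$ random bits. This is nearly exact.

**Proposition 3.** *If $CL/\epsilon^2\le k\le n/2$, there is a $k$-anonymizing perturbation, faithful with $\rho=1/2$, that uses $O((n/k)\log k+L)$ random bits.*

*Proof.* Start from sampling at rate $7/8$, and apply Proposition 1 with $\delta/10$ in place of $\delta$. A dataset $D$ has at most $n^n$ partitions into cells. For each partition, with cell sizes $n_j$, the number of possible outputs is at most
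$$\prod_{j:\,n_j\ge k}(n_j+1)\le M:=(k+1)^{n/k}.$$
Draw $R$ independent samples of $D$, where $R$ is the least power of two above $C(M+n\ln n)/\delta^2$. By Hoeffding's inequality and a union bound, some such list reproduces the probability of every output event, for every partition, within $\delta/10$.

Fix such a list for each $D$, and let $P(D)$ be a uniform entry. Then $P$ is $k$-anonymizing. The event of keeping at least $n/2$ tuples of $W$ is among those reproduced, and it has probability at least $3/4$ under sampling. So $P$ is faithful. ∎

## 3. Uncertainty Meets Noisy Queries

### 3.1 Follow-Up Queries

The curator computes $T=P(D)$ and publishes a *release* $a=\mathcal A(T)$. An analyst then chooses a function $f_a$ and receives
$$y=f_a(T)+\mathrm{Lap}(b).$$
We regard the analyst's coins as part of $a$.

A *counting query* counts the tuples of $T$ that lie in a given set. A *sensitivity-one query* is any real function that changes by at most one when a tuple is added. In either case the answering mechanism is $(1/b)$-differentially private [2].

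**Definition 4 (Broken release).** $\mathcal A$ is *broken* under $P$ by a class of queries if, for some choice of the $f_a$ from that class, there are neighbors $D,D-t$ and an event for $(a,y)$ that has probability at least $c$ on $D$ and at most $\delta$ on $D-t$.

The pair $(a,y)$ is then not $(\epsilon',\delta')$-private unless $e^{\epsilon'}\delta+\delta'\ge c$.

The example of a broken release in [1] hides a sensitive bit behind the majority gender of the sample. That release is private on balanced datasets, but not on an all-male one, where the majority is known. A counterexample has to be private on every dataset, and most of the work below goes into ensuring this.

### 3.2 Every Anonymizing Perturbation Is Fragile

**Theorem 4.** *Let $n/k\ge CL^2$, and let $P$ be faithful. There are releases $\mathcal A_1$ and $\mathcal A_2$, each $(\epsilon,C\delta)$-private under every honest $k$-anonymizing perturbation, such that under $P$:*

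*(a) $\mathcal A_1$ is broken by a counting query whenever $b\le cL^{-2}\sqrt{n/k}$;*

*(b) $\mathcal A_2$ is broken by a sensitivity-one query whenever $b\le cL^{-2}\,n/k$.*

The proof is in Appendix A.2.

Both releases are random checksums of the retained set, and Theorem 2 makes them nearly uniform. They are private under all honest anonymizing perturbations at once. So the theorem cannot be avoided by proving privacy under one such perturbation and running another.

### 3.3 A Second Effect of Lowering the Rate

The amplification theorem of [1] shows that lowering the sampling rate improves $\epsilon$ and $\delta$. We show that it also buys tolerance to queries. For later use we allow the rate to be random.

**Theorem 5.** *Let $P_0$ draw a rate $\tilde\beta$ from a fixed distribution and sample at that rate. Let $P$ first discard each tuple independently with probability $\kappa\ge3L/n$ and then apply $P_0$. Suppose that $(1-\kappa)\tilde\beta\in[\beta,\beta+w]$ always, and that*
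$$b\ge\frac{4(1-\beta)\sqrt{nL/\kappa}+2wn}{\epsilon}.$$
*If $\mathcal A$ is $(\epsilon_0,\delta_0)$-private under $P_0$, with $\epsilon_0\le3$, then $\mathcal A$ followed by any counting query is $(\epsilon_0+2\epsilon,\ C(\delta_0+\delta))$-private under $P$.*

The proof is in Appendix A.3.

The idea is that the release stays private for $t$ even if the adversary is told which other tuples were discarded in the first step. Those tuples form a random poll of the tuples missing from $T$. From this poll the adversary can estimate any count on $T$ unaided.

**Corollary 6.** *Let $8C_0L/\epsilon^2\le k\le n$ and $q=C_0L/(\epsilon^2k)$. Sampling at rate $1-q$ and sampling at rate $(1-q)^2$ are both $k$-anonymizing, and faithful with $\rho=1/2$. Suppose $\mathcal A$ is $(\epsilon,\delta)$-private at the first rate and is run at the second. Then it remains $(3\epsilon,C\delta)$-private after*

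- *a counting query with $b\ge CL\epsilon^{-2}\sqrt{n/k}$, or*
- *a sensitivity-one query with $b\ge CL\epsilon^{-3}\,n/k$.*

*Proof.* The first claim follows from Proposition 1 and Markov's inequality. For counting queries, apply Theorem 5 with $\kappa=q$ and $w=0$.

For sensitivity-one queries, note that the release alone is $(\epsilon,\delta)$-private at the lower rate, by amplification. On both inputs $D$ and $D+t$, Chernoff's bound gives
$$|f_a(T)-f_a(D)|\le|D\setminus T|+1\le5qn$$
except with probability $\delta$. Apply (1) with $\hat u=f_a(D)$, which for fixed $D$ is a function of $a$. ∎

Thus both bounds of Theorem 4 are tight.

### 3.4 The Noise Needed under Sampling

We now determine the threshold for every gap between the two rates. The case $\kappa=0$ is the setting of [1].

**Theorem 7.** *Fix $\beta_0\in(0,1)$. Let $0\le\kappa\le1/2$ and $n\ge CL^7/\epsilon^6$. Suppose the sample is drawn at rate $\beta=(1-\kappa)\beta_0$, and put*
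$$b^*=\sqrt{\frac{n}{\kappa+n^{-1/2}}}.$$

*(a) If $b\ge CL^{3/4}\epsilon^{-3/2}\,b^*$, then every $(\beta_0,\epsilon,\delta)$-DPS release, followed by any counting query, is $(5\epsilon,C\delta)$-private.*

*(b) If $b\le c\,\epsilon^2L^{-4}\,b^*$, then some $(\beta_0,\epsilon,\delta)$-DPS release is broken by a counting query.*

The proof is in Appendix A.4.

At $\kappa=0$ we get $b^*=n^{3/4}$, for the following reason. Rates that differ by less than about $n^{-1/2}$ are indistinguishable, so every DPS release withstands a poll of about $\sqrt n$ missing tuples. Such a poll estimates a count to within $n^{3/4}$. Part (b) shows that a release can hide a secret just below this resolution.

It matters that the query is chosen after the release. A query fixed in advance is within $C\sqrt{nL}$ of its mean except with probability $\delta$. By (1), noise $C\sqrt{nL}/\epsilon$ then suffices.

### 3.5 Randomizing the Rate

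A fixed rate is not optimal even if the release must be proved private under the very perturbation that is run.

Let $J=\lceil L/\epsilon\rceil$. Draw $Z\in\{0,\dots,2J\}$ with probability proportional to $e^{-\epsilon|Z-J|}$. *Jittered sampling* samples at the unpublished rate $\beta_0(1-n^{-1/3})^Z$. As a mixture of sampling steps, it is $k$-anonymizing for $k\ge CL/\epsilon^2$.

**Proposition 8.** *Let $n\ge CL^7/\epsilon^6$ and $b\ge CL\epsilon^{-2}n^{2/3}$. Every release that is $(\epsilon,\delta)$-private under jittered sampling remains $(5\epsilon,C\delta)$-private under it after any counting query.*

*Proof.* Apply Theorem 5 with $P_0$ equal to jittered sampling, $\kappa=n^{-1/3}$ and $w=2J\kappa$. The pair $(a,y)$ is $(3\epsilon,C\delta)$-private under the resulting $P$.

This $P$ is $P_0$ with $Z$ replaced by $Z+1$. Since $Z\approx_{\epsilon,\delta}Z+1$, we have $P(D)\approx_{\epsilon,\delta}P_0(D)$ for every $D$. Chaining the three relations proves the claim. ∎

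### 3.6 Remarks on the Results

| Proved private under | Run under | Counting query | Sensitivity-one query |
|---|---|---|---|
| rate $\beta_0$ | rate $\beta_0$ | $n^{3/4}$ | $n$ |
| jittered sampling | jittered sampling | between $n^{1/2}$ and $n^{2/3}$ | $n$ |
| rate $\beta_0$ | rate $\beta_0/2$ | $n^{1/2}$ | $n$ |
| best faithful $k$-anonymizing choice | best faithful $k$-anonymizing choice | $(n/k)^{1/2}$ | $n/k$ |

**Table 1:** The noise needed to protect every private release, up to factors polynomial in $L/\epsilon$.

The negative results concern the whole class of releases that a perturbation makes private. They do not say that $k$-anonymization itself is broken by a query.

Theorems 2 and 4 rely on tuples being distinct, as they are when they carry names. They also rely on one perturbation serving all recodings, as sampling does. The query in Theorem 4(b) is not claimed to be efficiently computable.

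## 4. Related Work

The closest work is [1], which supplies the privacy notion, the sampling theorem, and the idea of hiding a sensitive bit behind a statistic that a noisy query can estimate. Gehrke et al. [3] extend the sampling theorem to crowd-blending mechanisms. Cormode and Bharadwaj [5] develop it for histograms. These papers show that sampling suffices, and we know of no earlier converse for arbitrary perturbations. Miranda-Pascual et al. [6] study sampling and suppression before a mechanism that is already private.

Noiseless privacy [7], coupled-worlds privacy [8] and Pufferfish [9] also rely on the adversary's uncertainty, and they compose only under extra conditions. Breutigam and Reischuk [10] obtain composition by answering queries on disjoint parts of the data. Perfect generalization [11] and typical stability [12] make an answer nearly independent of the sample. This accounts for the easy case of a query fixed in advance. None of these works gives the thresholds in Table 1.

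Canonne, Su and Vadhan [13] show that $d$ counting queries can be answered with $\log_2d+\log_2(1/\delta)+O(1)$ random bits. Ghentiyala [14] gives an efficient variant. Their mechanisms know the queries. Theorem 2 shows that the cost becomes linear in $n/k$ when one faithful perturbation must serve every recoding.

We borrow several tools. Calibrating Laplace noise to the error of a poll, so that a simulator can imitate the answer, comes from zero-knowledge privacy [4]. Lemma 9 is a variant of the leftover hash lemma [15]. Combining a checksum with approximate knowledge is familiar from secure sketches [16]. Proposition 3 follows Newman's sparsification argument [17]. The entropy proof of edge isoperimetry and the concentration inequalities are in [18].

## 5. Conclusions

The uncertainty behind the theorem of [1] is unavoidable. Any faithful perturbation that makes all strongly-safe $k$-anonymization algorithms private creates about $n/k$ bits of it. Some other release can always use that uncertainty as a mask, which a single private query then removes. We have found the noise at which this happens, both for the best possible scheme and for sampling at a fixed rate.

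One exponent remains open. Suppose $k$ is polylogarithmic, and the release is proved private under the same perturbation that is run. The best threshold for counting queries then lies between $n^{1/2}$ and $n^{2/3}$, and we do not know where.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Put
$$m=\Big\lfloor\frac{\rho n}{64k}\Big\rfloor,\qquad\lambda=\frac\rho{128},\qquad h=\Big\lfloor\frac{\lambda m}{4\log_2(2/\lambda)}\Big\rfloor.$$
Fix any $g:W\to\{0,1,\dots,m\}$. Send the tuples outside $W$ to one more cell, which we ignore. Let $X=(X_0,\dots,X_m)$ be the counts published on $P(D)$, and let $\pi$ be the law of $X$. For $1\le j\le m$, let $v_j=e_j-e_0$, where the $e_i$ are the unit vectors.

**Step 1: moving one unit rarely loses much probability.** Define
$$\Gamma_j=\{x:\ x_0\ge\rho n/8,\ \ x_j\ge k,\ \ \pi(x+v_j)<\lambda\pi(x)\}.$$
Take $t\in D\cap W$ with $g(t)=0$. Let $g'$ agree with $g$ except that $g'(t)=j$, and let $X'$ be the counts that $g'$ publishes on $P(D)$.

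By honesty, $g$ and $g'$ publish the same counts on $P(D-t)$. Using the privacy of each once, we get for every event $O$
$$\Pr[X'\in O]\le e^{2\epsilon}\pi(O)+(1+e^\epsilon)\delta\le8\pi(O)+4\delta.$$
If $X\in\Gamma_j$ and $t\in S$, then $X'=X+v_j$, because cells $0$ and $j$ have at least $k$ tuples both before and after the move. Taking $O=\Gamma_j+v_j$ gives
$$\Pr[X\in\Gamma_j,\ t\in S]\le8\lambda\,\pi(\Gamma_j)+4\delta.$$

Sum this over the at most $n$ choices of $t$. When $X\in\Gamma_j$, exactly $X_0\ge\rho n/8$ of them lie in $S$. Hence $\frac\rho8\pi(\Gamma_j)\le\frac\rho{16}\pi(\Gamma_j)+4\delta$, that is,
$$\pi(\Gamma_j)\le\eta:=64\delta/\rho.\tag{2}$$

**Step 2: small sets contain few moves.** For a finite set $Q\subset\mathbb Z^{m+1}$, call a pair $\{x,x+v_j\}\subseteq Q$ an *edge*. We claim that $Q$ has at most $|Q|\log_2|Q|$ edges.

In the coordinates $(x_1,\dots,x_m,\sum_{i=0}^m x_i)$, the $v_j$ are unit vectors. Let $Y$ be uniform on $Q$ in these coordinates. Since conditioning reduces entropy, the chain rule gives
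$$\sum_{j=1}^m \mathsf H(Y_j\mid Y_{-j})\le\log_2|Q|.$$
A line in direction $j$ that contains $\ell$ points of $Q$ has at most $\ell-1$ edges. It contributes $\ell\log_2\ell\ge\ell-1$ to $|Q|\,\mathsf H(Y_j\mid Y_{-j})$. This proves the claim.

Apply the claim to the sets $\{x\in Q:\pi(x)>u\}$ and integrate over $u>0$. This yields
$$\sum_{\text{edges }\{x,x'\}\text{ of }Q}\min\{\pi(x),\pi(x')\}\le\pi(Q)\log_2|Q|.\tag{3}$$

**Step 3: likely count vectors have little total mass.** For $0\le i\le h$, let $Q_i$ consist of the $x$ such that

- $x_0\ge\rho n/4-i$,
- at least $m/2$ of $x_1,\dots,x_m$ are at least $k$, and
- $\pi(x)\ge2^{-h}\lambda^i$.

These sets increase with $i$. The last condition gives $\log_2|Q_i|\le h\log_2(2/\lambda)\le\lambda m/4$.

Let $i<h$ and $x\in Q_i$. Then $x_0\ge\rho n/8$. If $x_j\ge k$ and $x\notin\Gamma_j$, then $\{x,x+v_j\}$ is an edge of $Q_{i+1}$, and it contributes at least $\lambda\pi(x)$ to the left side of (3). By (2) and (3),
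$$\lambda\Big(\frac m2\,\pi(Q_i)-m\eta\Big)\le\frac{\lambda m}{4}\,\pi(Q_{i+1}).$$
Equivalently, $\pi(Q_{i+1})-4\eta\ge2(\pi(Q_i)-4\eta)$. Since $\pi(Q_h)\le1$, we conclude that for every $g$,
$$\pi(Q_0)\le4\eta+2^{-h}.\tag{4}$$

**Step 4: a random recoding.** Send each tuple of $W$ independently to cell $0$ with probability $1/2$, and otherwise to a uniform cell among $1,\dots,m$. Fix a set $S$ with $|S|\ge\rho n$ and $p(S)\ge2^{-h}$. Its count vector always has $\pi$-probability at least $2^{-h}$.

Each cell $j\ge1$ receives at least $32k$ tuples of $S$ in expectation. By Chebyshev's inequality, it receives fewer than $k$ with probability at most $1/8$. By Markov's inequality, more than half of these cells do so with probability at most $1/4$. By Chebyshev's inequality again, cell $0$ receives fewer than $\rho n/4$ tuples with probability at most $4/|S|\le1/4$.

So the count vector of $S$ lies in $Q_0$ with probability at least $1/2$ over $g$. Averaging (4) over $g$ bounds the total probability of all such $S$ by $2(4\eta+2^{-h})$. ∎

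### A.2 Proof of Theorem 4

Take $h$ from Theorem 2, and let $r=\lfloor h/(4\log_2(n+1))\rfloor$. At most $(n+1)^r\le2^{h/4}$ subsets of $W$ lie within Hamming distance $r$ of a given one. Since $\ln n\le L$ and $n/k\ge CL^2$, we have $r\ge cn/(kL)$, $r\ge4L$ and $2^{-h/8}\le\delta/4$.

**Lemma 9.** *Let $H$ be a random function from subsets of $W$ to a set of size $B\le2^{h/2}$. Suppose that $\Pr[H(S)=H(S')]\le(1+\delta^2)/B$ whenever $|S\triangle S'|>r$. On input $T$, with $S=T\cap W$, let $\mathcal A$ output $\bot$ if $|S|<\rho n$, and $(H,H(S))$ otherwise. Then $\mathcal A$ is $(\epsilon,C\delta)$-private under every honest $k$-anonymizing perturbation.*

*Proof.* Consider the ideal algorithm that replaces $H(S)$ by an independent uniform value. It uses only the bit $\mathbf 1[|S|\ge\rho n]$. This bit is determined by the $k$-anonymization that has $W$ as a cell. So the ideal algorithm is $(\epsilon,\delta)$-private.

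Fix $D$. Let $\nu$ be the law $p$ of $S$, restricted to the sets with $|S|\ge\rho n$ and $p(S)<2^{-h}$. Write $|\nu|$ for its mass. Separating distant pairs from close ones gives
$$\mathbb E_H\sum_z\Big(\nu(H^{-1}(z))-\frac{|\nu|}B\Big)^2=\sum_{S,S'}\nu(S)\nu(S')\Big(\Pr[H(S)=H(S')]-\frac1B\Big)\le\frac{\delta^2}B+2^{-3h/4}.$$
By Cauchy–Schwarz, the corresponding expected $\ell_1$ distance is at most $(\delta^2+2^{-h/4})^{1/2}\le2\delta$.

By Theorem 2, the remaining sets with $|S|\ge\rho n$ have mass at most $C\delta$. So on every dataset, the real and ideal outputs are within total variation distance $C\delta$. ∎

By faithfulness and averaging, some $t\in W$ satisfies
$$\Pr[\,t\in S,\ |S|\ge\rho n\,]\ge\rho/2\qquad\text{for }S=P(W)\cap W.\tag{5}$$
We attack the neighbors $W$ and $W-t$. On input $W-t$, honesty gives $t\notin S$. In both parts, $z$ denotes the published value $H(S)$, and the distinguishing event includes the condition that the release is not $\bot$.

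**Part (a).** Let $B$ be the largest even integer not exceeding $\sqrt{r/L}$. Choose a uniform subset $F\subseteq W$, and put
$$H(S)=|S\cap F|+\tfrac B2\,\mathbf 1[t\in S]\pmod B.$$
The difference $H(S)-H(S')$ is a constant plus a signed sum of $|S\triangle S'|$ independent fair bits. When $|S\triangle S'|>r$, Fourier inversion on $\mathbb Z_B$ gives
$$\Pr[H(S)=H(S')]\le\frac{1+B\cos^r(\pi/B)}B\le\frac{1+Be^{-4r/B^2}}B\le\frac{1+\delta^2}B.$$
The last step uses $r/B^2\ge L$ and $B\le n\le1/\delta$. Lemma 9 now supplies $\mathcal A_1$.

The analyst asks for $|T\cap F|$. Modulo $B$, the number $z-y$ equals $\frac B2\mathbf 1[t\in S]$ minus the noise. If $b\le B/(4L)$, the noise has absolute value below $B/4$ except with probability $\delta$.

Consider the event that $z-y$ is at distance less than $B/4$ from $B/2$ modulo $B$. It has probability at most $\delta$ on $W-t$. By (5), it has probability at least $\rho/4$ on $W$. Finally, $B/(4L)\ge cL^{-2}\sqrt{n/k}$.

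**Part (b).** Let $H$ be a uniformly random function with $B=2^{\lfloor h/2\rfloor}$ values. Lemma 9 supplies $\mathcal A_2$. The analyst asks the sensitivity-one query
$$f(T)=\min\Big(\{r\}\cup\big\{|(T\cap W)\triangle S'|\ :\ t\in S'\subseteq W,\ H(S')=z\big\}\Big).$$
If $t\in S$, then $f(T)=0$. If $t\notin S$, every candidate $S'$ differs from $S$. In that case $f(T)=r$ except with probability $2^{h/4}/B\le\delta/2$.

For $b\le r/(2L)$, the event $y<r/2$ therefore has probability at most $\delta$ on $W-t$ and at least $\rho/4$ on $W$. Finally, $r/(2L)\ge cL^{-2}n/k$. ∎

### A.3 Proof of Theorem 5

Fix neighbors $D$ and $D+t$. In either run, let $K$ be the set of tuples of $D$ discarded in the first step. It has the same law in both runs.

Given $K$, the release on $D$ is $\mathcal A(P_0(D\setminus K))$. The release on $D+t$ is a mixture of this and $\mathcal A(P_0((D\setminus K)+t))$. So the two laws of $(K,a)$ are related by $\approx_{\epsilon_0,\delta_0}$. Define
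$$\hat u=f_a(D)-\frac{1-\beta}{\kappa}\,f_a(K).$$
This is the same function of $(K,a)$ in both runs. By (1) and chaining, it suffices to show that in each run $|f_a(T)-\hat u|\le\epsilon b$ except with probability $4\delta$.

Condition on $\tilde\beta$, and let $q=1-(1-\kappa)\tilde\beta$. Then $\kappa\le q\le1-\beta$ and $1-\beta-q\le w$. Since $\kappa n\ge3L$, Chernoff's bound gives $|D\setminus T|\le2qn$ and $|K|\le2\kappa n$, except with total probability $2\delta$.

The release depends on $K$ only through $T$. Hence, given $T$ and $a$, each tuple of $D\setminus T$ lies in $K$ independently with probability $\kappa/q$. So $f_a(K)$ is binomial with mean $(\kappa/q)f_a(D\setminus T)$. This mean is at most $2\kappa n$ when $|D\setminus T|\le2qn$. By Bernstein's inequality, $f_a(K)$ is then within $3\sqrt{\kappa nL}$ of its mean, except with probability $2\delta$.

Outside these exceptional events,
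$$\Big|\frac{1-\beta}\kappa f_a(K)-f_a(D\setminus T)\Big|\le3q\sqrt{nL/\kappa}+2wn.$$
Also, $f_a(T)$ differs from $f_a(D)-f_a(D\setminus T)$ by at most $1$, and $1\le(1-\beta)\sqrt{nL/\kappa}$. The total error is at most $\epsilon b$. ∎

### A.4 Proof of Theorem 7

**Part (a).** Let $\kappa_0=c\epsilon/\sqrt{nL}$. The assumption on $n$ gives $\kappa_0n\ge3L$. If $\kappa\ge\kappa_0$, apply Theorem 5 with $w=0$.

Suppose $\kappa<\kappa_0$. By amplification, the release is $(\epsilon,\delta)$-private at rate $\beta$. Let $\beta_1=\beta/(1-\kappa_0)$.

On any dataset, the log-likelihood ratio between samples at rates $\beta$ and $\beta_1$ is a sum of at most $n$ independent terms. Under either law, each term has size $O(\kappa_0)$ and mean $O(\kappa_0^2)$. For small enough $c$, Hoeffding's inequality puts the sum in $[-\epsilon,\epsilon]$ except with probability $\delta$. So the release is $(3\epsilon,C\delta)$-private at rate $\beta_1$, and Theorem 5 applies with $\kappa_0$.

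In both cases the noise required is at most
$$\frac4\epsilon\sqrt{\frac{nL}{\max(\kappa,\kappa_0)}}\le CL^{3/4}\epsilon^{-3/2}\,b^*.$$

**Part (b).** It suffices to construct a $(\beta_0,C\epsilon,C\delta)$-DPS release, since $\epsilon$ and $\delta$ can then be rescaled by constants. Let $c_1$ be a small constant.

First suppose $\kappa>c_1\epsilon^2/L^2$. Take $k=\lceil CL/\epsilon^2\rceil$ and $\rho=\beta_0/4$. Sampling at rate $\beta_0$ is $k$-anonymizing, and sampling at rate $\beta$ is faithful. Theorem 4(a) gives a release that is broken whenever $b\le c\epsilon L^{-5/2}\sqrt n$. This is enough, because $b^*\le CL\sqrt n/\epsilon$.

From now on suppose $\kappa\le c_1\epsilon^2/L^2$.

*The release.* Fix $t\in W$, and let $V=W-t$ and $N=n-1$. Put
$$\tau=\frac\epsilon{\sqrt{nL}},\qquad M=\kappa n+\frac L{\beta_0\tau},\qquad\gamma=\frac\epsilon{\sqrt{ML}},\qquad\phi(u)=\tfrac12\min\{1,e^{\tau(u-\beta N)}\}.$$
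On input $T$, draw independent signs $\sigma_x\in\{\pm1\}$ for $x\in V$, with
$$\mathbb E[\sigma_x\mid T]=\gamma\cdot\mathbf 1[t\in T]\cdot\big(\mathbf 1[x\in T]-\beta_0\big).$$
Let $U=|T\cap V|$. Publish $\sigma$ with probability $\phi(U)$, and $\bot$ otherwise.

*Privacy at rate $\beta_0$.* Fix any $D$. Let $K=V\setminus D$ and $\bar U=\mathbb EU=\beta_0(N-|K|)$. Both $\ln\phi$ and $\ln(1-\phi)$ are $\tau$-Lipschitz. By Hoeffding's inequality, $|U-\bar U|\le C\sqrt{nL}$ except with probability $\delta$. So replacing $\phi(U)$ by the constant $\phi(\bar U)$ gives an output related to the original by $\approx_{C\epsilon,\delta}$.

Next replace $\sigma$ by uniform signs. If $\phi(\bar U)\le\delta$, this costs at most $\delta$ in total variation. Otherwise $\bar U>\beta N-L/\tau$, which gives $|K|\le M$.

In the latter case, condition only on whether $t\in T$. The signs are independent. They are exactly unbiased outside $K$, and their bias is at most $\gamma\le1/2$ on $K$. Their log-likelihood ratio against uniform signs is therefore a sum of at most $M$ independent terms. Under either law, each term has size $O(\gamma)$ and mean $O(\gamma^2)$. Except with probability $\delta$, the sum has size at most
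$$C\big(M\gamma^2+\gamma\sqrt{ML}\big)\le C\epsilon.$$

Thus on every $D$, the release is related by $\approx_{C\epsilon,C\delta}$ to an ideal output, which is uniform with probability $\phi(\bar U)$ and $\bot$ otherwise. Between neighbors, $\bar U$ changes by at most one. So the ideal output is $(\tau,0)$-differentially private, and the release is $(\beta_0,C\epsilon,C\delta)$-DPS.

*The attack at rate $\beta$.* Consider the neighbors $W$ and $W-t$. The analyst asks for $|T\cap F|$, where $F=\{x\in V:\sigma_x=1\}$. Apart from the noise, $y-\beta|F|$ equals
$$Y=\sum_{x\in V}\mathbf 1[\sigma_x=1]\,\big(\mathbf 1[x\in T]-\beta\big).$$
We regard $Y$ as defined whether or not $\sigma$ is published. Given whether $t\in T$, its terms are independent, and each lies in an interval of length one. Its mean is zero if $t\notin T$. If $t\in T$, its mean is
$$G=\tfrac12\gamma\beta(1-\beta)N.$$

Our assumptions on $\kappa$ and $n$ give $M\le2c_1\epsilon^2n/L^2$. For small $c_1$, this implies $G\ge4\sqrt{nL}$. By Hoeffding's inequality, each one-sided deviation of $Y$ by $G/4$ has probability at most $\delta^2$. If $b\le G/(4L)$, each one-sided deviation of the noise by $G/4$ has probability at most $\delta/2$.

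Consider the event that $\sigma$ is published and $y-\beta|F|>G/2$. On $W-t$ it has probability at most $\delta$. On $W$, publication is independent of whether $t\in T$. By Jensen's inequality, it has probability
$$\mathbb E\phi(U)\ge\tfrac12e^{-\tau\mathbb E|U-\beta N|}\ge\tfrac14 .$$
So on $W$ the event has probability at least $\beta(1/4-\delta)\ge\beta/8$, and the release is broken.

Finally, $M\le CL^{3/2}\epsilon^{-1}n(\kappa+n^{-1/2})$. Hence
$$\frac G{4L}\ge c\,\epsilon^{3/2}L^{-9/4}\,b^*\ge c\,\epsilon^2L^{-4}\,b^*.\qquad∎$$

*Repeated tuples.* The case $\kappa=0$ also holds when datasets are multisets, as in [1]. For part (a), treat the copies of a tuple as separate individuals.

For part (b), redefine $U$. A tuple of $V$ contributes $1$ if it occurs exactly once in $T$, and $-2/\beta_0$ if it occurs more than once. At rate $\beta_0$, a tuple whose multiplicity in $D$ is not one has expected contribution at most zero. Let $K$ be the set of these tuples. Then $\bar U\le\beta_0(N-|K|)$, and $\bar U$ changes by at most $C$ between neighbors. The rest of the proof is unchanged.
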